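# How Many Neurons Does a Long "And" Need? The Cost of Fuzzy "And"- and "Or"-Operations in Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alvarez et al. showed that max(0, a+b−1) is the only fuzzy "and"-operation computed by one neuron. We ask how many neurons, working in one hidden layer, are needed to approximate a continuous "and"-operation (t-norm) of $n$ inputs with a fixed small uniform error. For Archimedean operations whose generator is asymptotic to a multiple of $(1-x)^p$ near the value "true", the answer is: one neuron for the Łukasiewicz operation; $\Theta(\ln n)$ for every other operation with $p=1$; $\Theta(n)$ for $0<p\le2$, $p\ne1$; and $\exp(\Theta(n^{1/2-1/p}))$ for $p>2$. Thus the Dombi, Yager, and Aczél–Alsina families pass from linear to superpolynomial cost at the parameter value 2. The lower bounds allow arbitrary weights and arbitrary locally bounded Borel activation functions, while the upper bounds use only rectified linear neurons. We also characterize logarithmic cost among all continuous t-norms, and polynomial cost among Archimedean t-norms satisfying a regularity condition.

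**Keywords:** neural networks, fuzzy logic, t-norms, ridge functions, rectified linear neurons, depth separation

## 1 Formulation of the Problem

### 1.1 What this section is about

We first recall why one wants to implement fuzzy operations by neurons. We then explain why the number of inputs matters, and describe what is known and what we add.

### 1.2 Speed and understandability

Alvarez et al. [1] argue that fast computation calls for neural networks with few layers, and that understandable computation calls for fuzzy "and"- and "or"-operations. They prove that a single neuron can compute only the Łukasiewicz operations, and that its activation function must then be equivalent to the rectified linear one. They also observe that two nonlinear layers can approximate any continuous t-norm.

One layer, however, can hold many neurons. They work in parallel, and adding their outputs requires no second nonlinear step. Such a layer can approximate every continuous operation, so the issue is its size.

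### 1.3 Rules have many conditions

A rule can have many conditions, and a statement such as "all sensor readings are normal" is a conjunction over a whole data set. For $n$ conditions, the Łukasiewicz operation $\max(0,x_1+\dots+x_n-n+1)$ is still one neuron. Other operations can be applied pair by pair, but this takes about $\log_2 n$ successive stages. This leads to three questions:

- how fast must a single layer grow with $n$?
- for which operations does it stay small?
- can specially designed activation functions make it much smaller?

### 1.4 What is known

The closest results concern particular functions.

- Shapira [17] approximates the product on $[0,1]^n$, to fixed accuracy, with polynomially many rectified linear neurons. Safran, Eldan, and Shamir [14] do the same for Lipschitz radial functions on the unit ball.
- Safran, Reichman, and Valiant [15] prove lower bounds for the maximum. These concern mean squared errors that tend to zero with $n$, and assume at most exponential weights.
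- Exponential lower bounds without weight restrictions are known for specially constructed targets; see Eldan and Shamir [7] and, for a cube, the recent preprint [6].

In the different model of data streams, estimating $\sum|y_i|^p$ is cheap for $p\le2$ and expensive for $p>2$ [2, 4, 9]. Our threshold is analogous. Those lower bounds count bits of memory, however, whereas our neurons process real numbers of unlimited precision. We know of no earlier classification of t-norms by the growth of network size.

### 1.5 What we do in this paper

Let $a_n$ be the amount by which each of $n$ equally true conditions must fall short of 1 for their conjunction to have degree $1/2$. We show the following, always for a fixed uniform error.

- For regular Archimedean operations (Definition 3), the logarithm of the number of neurons has order $a_n\sqrt n$, up to an additive $O(\ln n)$.
- A continuous operation needs only $O(\ln n)$ neurons at every accuracy exactly when it is Archimedean and its generator has a finite nonzero derivative at "true". Only the Łukasiewicz operation needs fewer than order $\ln n$ at every accuracy.
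- For generators with power-law behavior, the cost is as listed in the abstract.

## 2 Definitions and the Main Results

**Definition 1.** *An* "and"-operation *is a continuous, commutative, associative, nondecreasing function $T:[0,1]^2\to[0,1]$ with $T(1,x)=x$. We extend it to $n$ inputs by associativity. It is* Archimedean *if $T(x,x)<x$ for $0<x<1$.*

*Comment.* We will work with degrees of doubt $y_i=1-x_i$ and with the dual "or"-operation
$$S(y_1,\dots,y_n)=1-T(1-y_1,\dots,1-y_n).$$
This substitution does not change the number of neurons, so each result applies to both operations.

By the representation theorem for t-norms [10], $T$ is Archimedean exactly when
$$S(y)=f(V(y)),\qquad V(y)=\sum_{i=1}^n g(y_i),\qquad f(v)=g^{-1}(\min(v,g(1))), \tag{1}$$
for a continuous strictly increasing *generator* $g:[0,1]\to[0,\infty]$ with $g(0)=0$. We normalize it by $g(1/2)=1$. The function $f$ is continuous and nondecreasing on $[0,\infty]$ and strictly increasing near 1. It satisfies $f(0)=0$, $f(1)=1/2$, and $f(\infty)=1$.

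**Definition 2.** *The* tolerance *$a_n$ of an Archimedean operation is defined by $S(a_n,\dots,a_n)=1/2$, with $n$ inputs. Equivalently, $g(a_n)=1/n$.*

**Definition 3.** *Let $0<p<\infty$. An Archimedean operation has* order $p$ *if $g(y)/y^p$ has a finite positive limit as $y\to0$. More generally, it is* regular of index $p$ *if, as $y\to 0$:*

- *$g(\lambda y)/g(y)\to\lambda^p$ for every $\lambda>0$, and*
- *$g(y)/y^2$ is asymptotically equivalent to a monotone function.*

*Comment.* For $p\ne2$, the second condition follows from the first [5, Section 1.5]. The Łukasiewicz operation and the product have order 1, as do the Archimedean members of the Hamacher and Frank families. Up to normalization, the Yager, Dombi, and Aczél–Alsina generators are
$$y^p,\qquad \Big(\frac{y}{1-y}\Big)^p,\qquad (-\ln(1-y))^p,$$
so these operations have order $p$.

**Definition 4.** *A* network with $N\ge1$ neurons *is a function*
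$$G(x)=c_0+\sum_{j=1}^N\sigma_j(w_j\cdot x), \tag{2}$$
*where $w_j\in\mathbb R^n$ and the $\sigma_j:\mathbb R\to\mathbb R$ are locally bounded Borel functions. By $N(n,\varepsilon)$ we denote the least $N$ for which some such network satisfies $|G-T|\le\varepsilon$ on $[0,1]^n$. By $R(n,\varepsilon)$ we denote the same minimum over* rectified linear *neurons $\sigma_j(z)=c_j\max(0,z+b_j)$.*

Clearly $N(n,\varepsilon)\le R(n,\varepsilon)$. Below, $c$ and $C$ are positive constants that may change from line to line. These constants, and those implicit in $O$ and $\Theta$, may depend on $T$ and $\varepsilon$ but not on $n$.

**Theorem 1.** *Let $T$ be Archimedean and let $0<\varepsilon<1/2$.*

*(a) We have $N(n,\varepsilon)\ge c\exp(c\,a_n\sqrt n)$.*

*(b) If $T$ is regular, then $R(n,\varepsilon)\le Cn\exp(C\,a_n\sqrt n)$.*

*(c) If $T$ is regular of index $p\ne1$, then $N(n,\varepsilon)\ge cn$.*

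*In particular, for regular $T$, polynomially many neurons suffice if and only if $a_n=O(\ln n/\sqrt n)$.*

**Theorem 2.** *Let $T$ be any "and"-operation.*

*(a) If $T$ is not Archimedean, then $N(n,\varepsilon)\ge c\exp(c\sqrt n)$ for all sufficiently small $\varepsilon$.*

*(b) If $T$ is not the Łukasiewicz operation, then $N(n,\varepsilon)\ge c\ln n$ for all sufficiently small $\varepsilon$.*

*(c) We have $N(n,\varepsilon)=O(\ln n)$ for every $\varepsilon>0$ if and only if $T$ is Archimedean of order 1. In this case, also $R(n,\varepsilon)=O(\ln n)$.*

**Theorem 3.** *Let $T$ have order $p$, and fix $0<\varepsilon<1/2$. Then both $N(n,\varepsilon)$ and $R(n,\varepsilon)$ grow as follows.*

| Operation | Number of neurons |
|---|---|
| Łukasiewicz | $1$ |
| any other with $p=1$, for sufficiently small $\varepsilon$ | $\Theta(\ln n)$ |
| $0<p\le2$, $p\ne1$ | $\Theta(n)$ |
| $p>2$ | $\exp(\Theta(n^{1/2-1/p}))$ |

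*Comments.*

- The constant $1/2$ has error $1/2$. So, for $p>2$, polynomially many neurons cannot improve on this trivial answer by any fixed amount.
- Theorem 1 also resolves cases between the powers. If $g(y)$ is asymptotic to a multiple of $y^2/\ln^q(1/y)$, then $a_n\sqrt n=\Theta(\ln^{q/2}n)$. The cost is then polynomial exactly when $q\le2$.

### 2.1 Proof of Theorems 1(a) and 2(a)

We show that a small network cannot separate many slight doubts from a few serious ones. The proof draws on two ideas from complexity theory: the dimension of spaces of partial derivatives, used by Nisan and Wigderson [13], and symmetrization followed by Markov's inequality, used by Nisan and Szegedy [12]. Estimate (4) connects them without any assumption on the weights.

**Lemma 1.** *Let $0<\delta<1$, $0<s<t$, and $s+t\le1$, and let $m,r$ be positive integers. Let $G$ be a network with $N$ neurons such that $|G|\le1$ on $[0,1]^m$. Suppose that $G(y')-G(y)\ge\delta$ whenever $y\in[0,s]^m$ and $y'\in[0,1]^m$ has at least $r$ coordinates $\ge t$. Then*
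$$1+\ln N\ge c(\delta)\,\frac st\sqrt{\frac mr}, \tag{3}$$
*where $c(\delta)>0$ depends only on $\delta$.*

**Proof.** *Step 1: smoothing.* Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. Put $h=s/3$ and $\rho(x)=\varphi(x/h)^2/h$. Under the density $\rho$, the function $\xi=-\rho'/\rho$ has mean 0 and variance $J=C_0/h^2$, where $C_0=4\int(\varphi')^2>1$.

Let $X,X'$ be independent vectors whose coordinates are independent with density $\rho$, and set
$$H(y)=\mathbb E\,G(y+X+X').$$
After absorbing neurons with $w_j=0$ into the constant, $H$ has the form (2), with the same weights and with $C^\infty$ functions $\tilde\sigma_j$. For $y\in[0,t]^m$, the point $y+X+X'$ lies in the unit cube.

*Step 2: derivatives.* For $I\subseteq\{1,\dots,m\}$, write $\partial_I=\prod_{i\in I}\partial_i$ and $\xi_I(X)=\prod_{i\in I}\xi(X_i)$. We claim that, for $1\le k\le m$,
$$\sum_{|I|=k}\ \sup_{y\in[0,t]^m}|\partial_I^2H(y)|\le N^2J^k. \tag{4}$$

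Fix $y\in[0,t]^m$, and consider the matrix indexed by $k$-element sets with entries
$$M_{I,I'}=\partial_I\partial_{I'}H(y)=\mathbb E\big[G(y+X+X')\,\xi_I(X)\,\xi_{I'}(X')\big].$$
The last equality follows by moving $\partial_I$ onto the density of $X$ and $\partial_{I'}$ onto that of $X'$. The variables $\xi_I(X)$ are orthogonal, with second moment $J^k$. So, for Euclidean unit vectors $\alpha,\beta$,
$$|\alpha^{\mathsf T}M\beta|\le\mathbb E\Big|\sum_I\alpha_I\xi_I(X)\Big|\cdot\mathbb E\Big|\sum_I\beta_I\xi_I(X')\Big|\le J^k.$$

On the other hand,
$$M=\sum_j\tilde\sigma_j^{(2k)}(w_j\cdot y)\,v_jv_j^{\mathsf T},\qquad v_{j,I}=\prod_{i\in I}w_{j,i},$$
so $M$ has rank at most $N$. The sum of the absolute diagonal entries of a matrix is at most the sum of its singular values. Hence the diagonal $D(y)=(\partial_I^2H(y))_I$ satisfies $\|D(y)\|_1\le NJ^k$.

All the vectors $D(y)$ lie in the span of the $N$ vectors $(v_{j,I}^2)_I$, which does not depend on $y$. By Auerbach's lemma, this span, with the $\ell_1$ norm, has a basis of unit vectors $e_l$ whose coordinate functionals have norm 1. Therefore
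$$|D_I(y)|\le NJ^k\sum_l|e_{l,I}|\qquad\text{for all }y\in[0,t]^m.$$
Summing over $I$ gives (4).

*Step 3: reduction to one variable.* Let $[x]$ denote the unit mass at $x$, and put
$$\kappa=[t]-\frac th[h]+\Big(\frac th-1\Big)[0].$$
For $0\le\theta\le h/t$, the measure $[h]+\theta\kappa$ is a probability measure that gives mass $\theta$ to $t$. Define the polynomial
$$u(\theta)=\int H\,d([h]+\theta\kappa)^{\otimes m}=\sum_ku_k\theta^k.$$

The integral $\int F\,d\kappa$ is $t(t-h)$ times the divided difference of $F$ at $0,h,t$. It therefore equals $t(t-h)/2$ times the average of $F''$ under a fixed probability density on $[0,t]$. We apply this in each coordinate carrying $\kappa$ and use (4), obtaining
$$|u_k|\le N^2(Jt^2/2)^k\qquad(k\ge1).$$

Put $\theta_0=1/(Jt^2)\le h/t$ and $d=\lceil\log_2(4N^2/\delta)\rceil$. On $[0,\theta_0]$ we have $|u|\le1$, and the terms of degree greater than $d$ contribute at most $N^22^{-d}\le\delta/4$. So the truncation of $u$ to degree $d$ is bounded by 2 there. By Markov's inequality for polynomials, its derivative is bounded by $4d^2/\theta_0$. Thus
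$$u(\theta)-u(0)\le4d^2\theta/\theta_0+\delta/4\qquad(0\le\theta\le\theta_0). \tag{5}$$

*Step 4: using the gap.* Take $\theta=24r/(\delta m)$. If $\theta>\theta_0$, then $(s/t)\sqrt{m/r}$ is bounded in terms of $\delta$, and (3) is trivial.

Otherwise, the number of coordinates equal to $t$ is binomial with mean $24r/\delta$. By Chebyshev's inequality, it is less than $r$ with probability at most $\delta/6$. Adding $X+X'$ only increases coordinates, and $u(0)$ is an average of $G$ over $[0,s]^m$. Hence
$$u(\theta)-u(0)\ge\delta(1-\delta/6)-2\delta/6\ge\delta/2.$$
Now (5) gives $d^2\ge\delta\theta_0/(16\theta)$, which implies (3). The lemma is proven.

*Proof of Theorem 1(a).* Let $G$ approximate $S$ within $\varepsilon$, and put $\delta=(1-2\varepsilon)/3$. For large $n$, choose
$$s=a_n,\qquad t=1/2,\qquad m=\lfloor ng(\delta)\rfloor\le n,\qquad r=\lceil g(1-\delta)\rceil,$$
and set the other $n-m$ inputs to 0. By (1), $S\le\delta$ on $[0,s]^m$, while $S\ge1-\delta$ if $r$ coordinates are at least $1/2$. The corresponding values of $G$ differ by at least $1-2\delta-2\varepsilon=\delta$. Lemma 1, applied to $G-1/2$, gives $1+\ln N\ge c\,a_n\sqrt n$.

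*Proof of Theorem 2(a).* There is $b\in(0,1)$ with $S(b,b)=b$. Take $s=\min(b,(1-b)/2)$, $t=(1+b)/2$, $m=n$, and $r=1$. Then $S\le b$ on $[0,s]^n$, while $S\ge t$ if one coordinate is at least $t$. For $\varepsilon\le(1-b)/8$, Lemma 1 applies to $G-1/2$ with $\delta=(1-b)/4$. ∎

### 2.2 Proof of Theorem 1(b)

We approximate $S$ by a Fourier integral of controlled total mass, and then sample from this integral, as in Barron's method [3]. Our random weights generalize the stable weights that Indyk used for data streams [9]. It is enough to reach an error that is an absolute constant times $\varepsilon$.

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 2.** *Let $f$ be a real continuous function on $[0,\infty]$, and let $0<\varepsilon<1$. For every integer $A\ge1$, there is a polynomial $P$ with $\|P\|\le\exp(C(f,\varepsilon)\sqrt A)$ such that*
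$$\big|f(v)-P(e^{-u/A},e^{-(u+v)/A})\big|\le\varepsilon$$
*whenever $v\ge0$ and $0\le u\le A(v+1)$.*

**Proof.** By Weierstrass's theorem, $f(v)$ is uniformly close to a fixed polynomial in $e^{-v}$. So it suffices to approximate $e^{-v}$ to any fixed accuracy. Put $\alpha=e^{-u/A}$, $\beta=e^{-(u+v)/A}$, and $z=\beta/\alpha\in(0,1]$. Then $z^A=e^{-v}\le e\alpha$.

We use the classical low-degree approximation of a power; see [16]. If $Z$ is a sum of $A$ independent random signs and $\mathrm{Ch}_k$ is the $k$-th Chebyshev polynomial, then $z^A=\mathbb E\,\mathrm{Ch}_{|Z|}(z)$, as the substitution $z=\cos\phi$ shows. Keep only the terms with $|Z|\le d$, where $d=\lceil\sqrt{2A\ln(2/\varepsilon)}\rceil$. By Hoeffding's inequality, the resulting polynomial $Q$ is within $\varepsilon$ of $z^A$. It has degree at most $d$, and $\|Q\|\le3^d$.

To remove the division by $\alpha$, put $D=\lceil ed/\varepsilon\rceil$ and
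$$B(\alpha)=\sum_{j=d}^D\binom Dj\alpha^j(1-\alpha)^{D-j}.$$
This polynomial is divisible by $\alpha^d$, takes values in $[0,1]$, and has norm at most $3^D$. Moreover,
$$\alpha(1-B(\alpha))=\sum_{j<d}\frac{j+1}{D+1}\binom{D+1}{j+1}\alpha^{j+1}(1-\alpha)^{D-j}\le\frac d{D+1}.$$
So $P=B(\alpha)Q(\beta/\alpha)$ is a polynomial of norm at most $3^{D+d}$, and
$$|P-e^{-v}|\le\varepsilon+e\alpha(1-B(\alpha))\le2\varepsilon.$$
The lemma is proven.

*Step 1: harmless changes of the generator.* Put $\bar g(y)=g(\min(y,1-\varepsilon))$ for $y\ge0$. Replacing $g$ by $\bar g$ in the sum $V$ changes $S$ by at most $\varepsilon$: either nothing changes, or both values are at least $1-\varepsilon$.

Since $f$ is continuous on $[0,\infty]$, there is $\delta\in(0,1/2)$ such that a relative error of at most $\delta$ in its argument changes $f$ by at most $\varepsilon$. So we may also replace $\bar g$ by any approximation with relative error at most $\delta$. Both errors are independent of $n$.

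*Step 2: smoothing the generator.* For a small $y_0$, define a positive function $\ell$ as follows:

- on $(0,y_0)$, it is the monotone function from Definition 3, taken right-continuous;
- on $[y_0,\infty)$, it is $\bar g(y)/y^2$.

Then $\ell(y)=\nu((y,\infty))$, where $\nu=-d\ell$ has finite variation away from 0. Let $\lambda$ be a random variable with a $C^\infty$ density supported in $[1,1+\eta]$, where $0<\eta<1$. Put
$$\gamma(y)=y^2\,\mathbb E\,\ell(\lambda y),\qquad\gamma(0)=0.$$

As $\eta\to0$, we have $\bar g((1+\eta)y)/\bar g(y)\to1$ uniformly in $y>0$. Near 0 this follows from regularity and monotonicity, and away from 0 from uniform continuity. So we can fix $y_0$ and $\eta$ such that
$$\Big|\frac{\gamma(\lambda'y)}{\bar g(y)}-1\Big|\le\delta\qquad(y>0,\ 1\le\lambda'\le1+\eta). \tag{6}$$

*Step 3: a cosine representation.* The function $b(z)=z^2\,\mathbb P(\lambda|z|<1)$ is even, smooth, and compactly supported, with $b(0)=0$. By Fourier inversion,
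$$b(z)=\int(1-\cos wz)\,\chi(w)\,dw$$
for a real Schwartz function $\chi$. Let $b^*$ be the same integral with $|\chi|$ in place of $\chi$. Then $b^*(z)\le C\min(1,z^2)$.

We have $\gamma(y)=\int r^2b(y/r)\,d\nu(r)$. Define
$$\gamma^*(y)=\int r^2b^*(y/r)\,d|\nu|(r)\le C\int\min(r^2,y^2)\,d|\nu|(r). \tag{7}$$
We claim that, for an integer $A\le C(1+na_n^2)$,
$$\gamma^*(y)\le A\big(\gamma(y)+1/n\big)\qquad(0\le y\le2). \tag{8}$$

Suppose first that $\ell$ is nondecreasing near 0. Then $|\nu|$ is finite, so $\gamma^*(y)\le Cy^2$. For $y\le a_n$, we have $y^2\le(na_n^2)/n$. For $a_n\le y\le2$, we have $\ell(y)\ge c\,\ell(a_n)\ge c/(na_n^2)$, so $y^2\le Cna_n^2\gamma(y)$. This gives (8).

Suppose now that $\ell$ is nonincreasing near 0. For small $y$, the part $r>y$ of the last integral in (7) is at most $y^2(\ell(y)+C)\le Cg(y)$. The part $r\le y$ is at most
$$\sum_{j\ge0}(2^{-j}y)^2\,\ell(2^{-j-1}y)\le C\sum_{j\ge0}g(2^{-j-1}y)\le Cg(y),$$
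because $g(y/2)/g(y)\to2^{-p}<1$. On the rest of $[0,2]$, $\gamma^*$ is bounded and $\gamma$ is bounded away from 0. So (8) holds with a constant $A$.

*Step 4: a Fourier integral for $S$.* Both $\gamma^*$ and $\gamma^*+\gamma$ have the form
$$\psi(y)=\int(1-\cos wy)\,d\Pi(w),\qquad \Pi\ge0.$$
In both cases, $\int\min(1,w^2)\,d\Pi\le C\int\min(r^2,1)\,d|\nu|<\infty$. By the Lévy–Khintchine formula, $e^{-\psi}$ is the characteristic function of a symmetric probability distribution for every $\psi$ of this form.

By (8), Lemma 2 applies on $[0,2]^n$ to $u=\sum\gamma^*(y_i)$ and $v=\sum\gamma(y_i)$. Each monomial of $P$ becomes a product $\prod_ie^{-\psi(y_i)}$, and hence a characteristic function on $\mathbb R^n$. Thus $f(\sum\gamma(y_i))$ is within $\varepsilon$ of
$$\int\cos(w\cdot y)\,d\mu(w),$$
where the signed measure $\mu$ has total variation at most $K=\exp(C\sqrt A)$.

We replace $y$ by $\lambda y$ and average over $\lambda$. By (6) and Step 1,
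$$\Big|S(y)-\int\omega(w\cdot y)\,d\mu(w)\Big|\le3\varepsilon\qquad(y\in[0,1]^n), \tag{9}$$
where $\omega(z)=\mathbb E\cos(\lambda z)$ is a Schwartz function that does not depend on $n$.

*Step 5: sampling.* Half-spaces in $\mathbb R^n$ have Vapnik–Chervonenkis dimension $n+1$. Hence, for each probability measure and each $M$, there are $M$ points whose empirical measure differs from it by at most $C\sqrt{n/M}$ on every half-space [18, Section 8.3]. We apply this to the normalized positive and negative parts of $\mu$. Since
$$\omega(w\cdot y)=\int\mathbf 1[w\cdot y>\tau]\,\omega'(\tau)\,d\tau,$$
the integral in (9) changes by at most $CK\|\omega'\|_1\sqrt{n/M}$. This is at most $\varepsilon$ for some $M=O(nK^2)$.

We now have at most $2M$ neurons with activation $\omega$, whose output coefficients have absolute sum at most $K$. The function $\omega$ is Lipschitz and is $O(1/|z|)$ at infinity. So it is uniformly within $\varepsilon/K$ of a continuous piecewise linear function with $O(K^2)$ pieces, which is a sum of $O(K^2)$ rectified linear neurons. The total is $O(nK^4)\le Cn\exp(Ca_n\sqrt n)$. ∎

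### 2.3 Proof of Theorem 1(c)

Let $W$ be the $N\times n$ matrix of weights of a network approximating $S$ within $\varepsilon$. For $y,y'$ in the cube,
$$Wy=Wy'\quad\Longrightarrow\quad|S(y)-S(y')|\le2\varepsilon. \tag{10}$$

Let $\lambda>1$, $0<a<1/\lambda$, and $y=(a,\dots,a)$. Choose a vertex $y'$ of the nonempty polytope
$$\Big\{z\in[0,\lambda a]^n:\ Wz=Wy,\ \sum z_i=na\Big\}.$$
There are $N+1$ equations, so all but at most $N+1$ coordinates of $y'$ equal $0$ or $\lambda a$. Since the coordinates add up to $na$,
$$\Big|\frac{V(y')}{g(\lambda a)}-\frac n\lambda\Big|\le N+1. \tag{11}$$

Suppose that $N/n\to0$ along a sequence of values of $n$. Fix $v>0$ and choose $a$ so that $ng(a)=v$. Then $V(y)=v$, while (11) gives $V(y')\to\lambda^{p-1}v$. By (10),
$$|f(v)-f(\lambda^{p-1}v)|\le2\varepsilon<1$$
for all $v>0$ and $\lambda>1$. For $p\ne1$, this contradicts $f(0)=0$ and $f(\infty)=1$. ∎

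### 2.4 Proof of Theorem 2(b)

We use a volume argument of the kind familiar from lower bounds for Gelfand widths [8]. By the *mass* of a vector we mean its $\ell_1$ norm.

**Lemma 3.** *Let $W$ be an $N\times n$ matrix, let $Y$ be a finite set of vectors of mass at most $M$, and let $0<\eta\le1$. There is $Y'\subseteq Y$ with $|Y'|\ge(\eta/5)^N|Y|$ and the following property. For all $y,y'$ in the convex hull of $Y'$, we have*
$$W(y+z)=W(y'+z')$$
*for some nonnegative vectors $z,z'$, each of mass at most $\eta M$ and with at most $N$ nonzero coordinates.*

**Proof.** The image $\mathcal B$ of the $\ell_1$ unit ball under $W$ is a symmetric convex body in a space of dimension at most $N$. By the usual volume bound, $M\mathcal B$ is covered by at most $(5/\eta)^N$ translates of $(\eta M/2)\mathcal B$. Let $Y'$ consist of the vectors mapped into the translate that receives the most.

Then $W(y-y')=Wx$ for some $x$ of mass at most $\eta M$. A basic optimal solution of the linear program that minimizes this mass has at most $N$ nonzero coordinates. Take $z$ and $z'$ to be its negative and positive parts. The lemma is proven.

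By Theorem 2(a), we may assume that $T$ is Archimedean. If the bound in (b) fails, there is a sequence of networks with $n\to\infty$, $\varepsilon\to0$, and $N=o(\ln n)$. By adding zero neurons, we may also assume $N\to\infty$. Put $L(y)=g(y)/y$, and let $e_i$ be the coordinate vectors.

*Case 1: $L$ is bounded on $(0,1/2]$.* Fix $a,b>0$ with $a+b<1$. Apply Lemma 3 to the $n$ vectors $(a+b)e_i$, with $\eta=5(2/n)^{1/N}\to0$. The set $Y'$ has at least two elements, so we can take $y=ae_i+be_j$ and $y'=(a+b)e_i$ with $i\ne j$.

The masses of $z$ and $z'$ tend to 0. Since $g$ is continuous and $L$ is bounded,
$$V(y+z)\to g(a)+g(b),\qquad V(y'+z')\to g(a+b).$$
By (10), $S(a,b)=a+b$. Continuity and monotonicity now give $S(a,b)=\min(a+b,1)$ everywhere. So $T$ is the Łukasiewicz operation.

*Case 2: $L$ is unbounded on $(0,1/2]$.* Let $b$ maximize $L$ on $[a_{10N},1/2]$; then $L(b)\to\infty$. Put $m=\lceil1/g(b)\rceil\le10N$ and $M=mb$, so that $M\le2/L(b)\to0$.

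Apply Lemma 3 to the vectors $Me_i$, with $\eta=1/10$. Eventually $|Y'|\ge n\,50^{-N}\ge m$. Let $y$ be one element of $Y'$, and let $y'$ be the average of $m$ distinct elements. Then $V(y'+z')\ge mg(b)\ge1$.

To bound $V(y+z)$, we separate the coordinate where $y$ is nonzero, the other coordinates below $a_{10N}$, and the rest:
$$V(y+z)\le g(2M)+\frac N{10N}+\frac{L(b)M}{10}\le\frac3{10}+o(1).$$
Since $f(3/10)<f(1)$, this contradicts (10). ∎

### 2.5 Proof of Theorem 2(c)

**Order 1 is sufficient.** Take $\bar g$ and $\delta$ from Step 1 of Section 2.2. The ratio $\bar g(y)/(1-e^{-y})$ extends to a positive continuous function on $[0,1]$. Approximating it by a polynomial in $e^{-y}$, we get a finite sum
$$\gamma(y)=\sum_{k\ge1}c_k(1-e^{-ky})$$
that approximates $\bar g$ on $[0,1]$ with relative error at most $\delta$.

Put $\gamma^*(y)=\sum|c_k|(1-e^{-ky})$. Then $\gamma\le\gamma^*\le A\gamma$ on $[0,1]$ for a constant integer $A$. By Lemma 2, $S$ is within $3\varepsilon$ of a constant plus a fixed finite linear combination of functions
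$$F(y)=\exp\Big(-\sum_i\psi(y_i)\Big),\qquad\psi(y)=\sum_kd_k(1-e^{-ky}).$$
Here $d_k\ge0$ and $\psi(y)\ge cy$ on $[0,1]$, and none of the coefficients depends on $n$. So it suffices to approximate each such $F$, to any fixed accuracy, with $O(\ln n)$ neurons.

We have $F(y)=\mathbb E\,e^{-w\cdot y}$, where the coordinates of $w$ are independent copies of $\sum_kkZ_k$, and the $Z_k$ are independent Poisson variables with means $d_k$. Let $F_M(y)$ be the average of $e^{-w_l\cdot y}$ over $M$ independent samples $w_l$.

On the set $\Delta=\{y\in[0,1]^n:\sum y_i\le D\}$, symmetrization and the contraction principle [11, Theorem 4.12] give
$$\mathbb E\sup_\Delta|F_M-F|\le\frac{4D}M\,\mathbb E\max_i\Big|\sum_{l=1}^M\zeta_lw_{l,i}\Big|,$$
where the $\zeta_l$ are independent random signs. Here we used that $e^{-z}-1$ vanishes at 0 and is 1-Lipschitz for $z\ge0$.

For $0<\tau\le1$, we have $\mathbb E\cosh(\tau w_{l,i})\le e^{C\tau^2}$. So the last expectation is at most $(\ln(2n)+CM\tau^2)/\tau$. For $M\ge\ln(2n)$, the choice $\tau=\sqrt{\ln(2n)/M}$ shows that some sample satisfies
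$$\sup_\Delta|F_M-F|\le CD\sqrt{\ln(2n)/M}.$$

If $y$ lies in the cube but outside $\Delta$, both $F(y)$ and $F_M(y)$ lie between 0 and their values at $Dy/\sum y_i$. At that point, $F\le e^{-cD}$. So a large constant $D$ and $M=O(\ln n)$ give the required accuracy on the whole cube. Finally, on $[0,\infty)$ we approximate $e^{-z}$ by a fixed number of rectified linear neurons.

**Order 1 is necessary.** Suppose that $N(n,\varepsilon)=O(\ln n)$ for every $\varepsilon$. By Theorem 2(a), $T$ is Archimedean.

We first use (11) with $a\to0$ and $n=\lfloor1/g(a)\rfloor$, letting $\varepsilon\to0$ so slowly that $N=o(n)$. Then $V(y)\to1$, so (10) forces $V(y')\to1$. By (11), $g(\lambda a)/g(a)\to\lambda$ for every $\lambda>1$. In other words, $L(y)=g(y)/y$ is slowly varying. By the uniform convergence theorem [5, Theorem 1.2.1], $L(\lambda y)/L(y)\to1$ uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

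Suppose that $L$ has no finite positive limit at 0. Then $\ln L$ fails the Cauchy criterion. By continuity, there are $\delta>0$ and a sequence of pairs $0<s<t$, with $t\to0$, such that
$$L(s)=e^{\pm\delta}L(t),\qquad L\le e^\delta L(t)\ \text{ on }[s,t].$$
We may assume that the sign is fixed. Slow variation implies that $t/s\to\infty$, and that eventually $L\le2e^\delta L(t)$ on $[s,2t]$.

Fix small $\beta,\varepsilon>0$, and put
$$m=\lfloor1/g(t)\rfloor,\qquad q=\lfloor t/s\rfloor,\qquad n=(mq)^2.$$
Take a network with error $\varepsilon$ and $N\le C\ln n$ neurons. Apply Lemma 3, with $\eta=1/m^2$, to the vectors $t\mathbf 1_I$, where $I$ ranges over the $m$-element subsets of $\{1,\dots,n\}$. The set $Y'$ contains a fraction at least $n^{-C\ln(5m^2)}$ of these vectors.

For any fixed set of at most $mq=\sqrt n$ indices, the fraction of sets $I$ that have more than $\beta m$ elements in it is at most $2^mn^{-\beta m/2}$. This is eventually smaller than the previous fraction. So we can successively choose sets $I_1,\dots,I_q$ represented in $Y'$, each having at most $\beta m$ elements in the union of the earlier ones. Put
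$$y=t\mathbf 1_{I_1},\qquad y'=\frac tq\sum_{j=1}^q\mathbf 1_{I_j},$$
and take $z,z'$ from Lemma 3. Their masses are at most $t/m$.

All coordinates of $y+z$ and $y'+z'$ are at most $2t$. In each of these vectors, at most $N$ coordinates lie in $(0,s)$, and they contribute at most $Ng(s)\le e^\delta N/(mq)=o(1)$ to $V$. We estimate the other contributions separately.

- In $y+z$, the coordinates in $I_1$ contribute $1+o(1)$. The remaining ones contribute at most $e^\delta L(t)\,t/m=o(1)$.
- In $y'+z'$, between $(1-2\beta)mq-N$ and $mq$ coordinates belong to exactly one $I_j$ and are untouched by $z'$. Each contributes $g(t/q)=(e^{\pm\delta}+o(1))/(mq)$. The remaining ones have mass at most $(2\beta+o(1))mt$, so they contribute at most $4e^\delta\beta+o(1)$.

Consequently,
$$V(y+z)\to1,\qquad|V(y'+z')-e^{\pm\delta}|\le6e^\delta\beta+o(1).$$
For small $\beta$, the two values of $S$ therefore eventually differ by at least a positive amount that does not depend on $\varepsilon$. For small $\varepsilon$, this contradicts (10). So $T$ has order 1. ∎

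### 2.6 Proof of Theorem 3

The first row is the formula in Section 1.3. The second follows from Theorem 2(b) and (c).

For an operation of order $p$, we have $a_n\sqrt n=\Theta(n^{1/2-1/p})$. If $p\le2$, this quantity is bounded, so Theorem 1(b) and (c) give the third row. If $p>2$, it dominates $\ln n$, so Theorem 1(a) and (b) give the fourth. ∎

## 3 Deeper Networks and an Auxiliary Result

### 3.1 When is a second layer worth its time?

We now allow any number of hidden layers, with the inputs connected only to the first one.

**Theorem 4.** *Let $T$ have order $p$, and fix a sufficiently small $\varepsilon>0$.*

- *If $p\le2$, one hidden layer of rectified linear neurons is optimal in size, up to a constant factor, among $\varepsilon$-approximating networks of all depths and with all activation functions.*
- *If $p>2$, the optimal size is $\Theta(n)$. It is attained with two hidden layers and suitable activation functions, while one hidden layer needs superpolynomially many neurons.*

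### 3.2 Proof of Theorem 4

The output of any such network is a function of $Wy$, where $W$ is the weight matrix of the first layer. So (10) still holds. This was the only property of networks used in Section 2.3 and in the Archimedean part of Section 2.4. Hence, at every depth, we need $cn$ neurons for $p\ne1$, and $c\ln n$ neurons for every operation of order 1 other than the Łukasiewicz one.

As in [1], a generator gives a network with two hidden layers: the expression $f(\sum\bar g(y_i))$ uses $n+1$ neurons and has error at most $\varepsilon$. Comparison with Theorem 3 completes the proof. ∎

### 3.3 Remaining open problems

We kept $T$ and $\varepsilon$ fixed and did not optimize the constants. The joint dependence on $n$ and $\varepsilon$ for general operations remains to be found.

For regular operations of index 1 that do not have order 1, our results exclude $O(\ln n)$ at small errors and give the upper bound $O(n)$. What is the exact growth?

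Finally, our criterion for polynomial size assumes regularity. Is there a comparably simple criterion for arbitrary generators?

## 4 Conclusions

For long conjunctions, the size of a one-hidden-layer network is governed by how the operation treats conditions that are almost true. At a fixed small error, among operations of order $p$:

- the Łukasiewicz operation needs one neuron;
- the others with $p=1$ need logarithmically many;
- the remaining ones with $p\le2$ need linearly many;
- those with $p>2$ need superpolynomially many.

Rectified linear neurons attain each of these rates, and no other activation function allowed by Definition 4 improves them. For the Dombi, Yager, and Aczél–Alsina families, one hidden layer is thus as economical as any deeper network, up to a constant factor, exactly when the parameter is at most 2.
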